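# Exact domination of additive smoothers by adaptive estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric help improves smooth backfitting to first order, but it can increase the risk at a given sample size. We show that with two or more covariates an improvement can be had with no such exception. Take a linear smoother that reproduces a space of dimension at least three, and finitely many affine competitors that reproduce the same space. Under mild trace and norm conditions, we construct an estimator that has no larger residual sum of squares and no more degrees of freedom than the smoother, whatever the data. Its mean squared error at the design points is strictly smaller for every regression function and every spherically symmetric error law with finite positive variance. The variance need not be known. For normal errors the estimator also satisfies an oracle inequality, provided the smoother's risk is at most the error variance. Applied to local linear smooth backfitting or additive smoothing splines, under standard design and smoothing conditions, it dominates the original fit, and the ratio of risks tends to zero at every additive function with twice continuously differentiable components. The univariate smoothing spline admits no such improvement. A second construction covers data-driven smoothers whose residuals are orthogonal to linear functions, under independent sub-Gaussian errors with known bounds and a variance ratio below the number of covariates.

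*Keywords:* Additive model; admissibility; degrees of freedom; oracle inequality; parametric help; smooth backfitting

## 1. Introduction

This paper asks whether the standard estimators in the additive regression model

$$Y=m_1(X_1)+\cdots+m_d(X_d)+\varepsilon \tag{1.1}$$

can be improved substantially without ever being made worse. Two such estimators are local linear smooth backfitting (SBF; Mammen, Linton and Nielsen, 1999) and the additive smoothing spline (Buja, Hastie and Tibshirani, 1989).

Hong, Lee and Park (2023), building on Lee et al. (2020), showed that an arbitrarily chosen linear parametric family can be used to lower the leading bias of SBF without changing its leading variance. Their guarantee concerns a fixed smooth additive function as $n\to\infty$. It does not exclude a loss at a given $n$, and such losses occur in their Table 1. The bias correction of Kim and Choi (2026) and the dominance results of Young, Shah and Samworth (2026) for local polynomial fits are also asymptotic.

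There are two obstacles to an exact guarantee. First, the smoothing spline is a proper Bayes rule on the orthogonal complement of the linear functions. The obvious way to dominate it is to shrink its linear part, which gains at most $(d+1)\sigma^2/n$, whereas its risk is of order $n^{-4/5}$. Second, if the guarantee is to cover every regression function, the error variance $\sigma^2$ cannot be estimated.

We show that both obstacles can be overcome when $d\ge2$. Risk is measured by the expected average squared error at the design points.

* For a linear smoother that reproduces a space of dimension at least three, we construct an explicit estimator with strictly smaller risk at every regression function, additive or not. This holds in finite samples for all spherically symmetric errors with finite positive variance, under mild trace and norm conditions (Theorem 1).
* For normal errors, the same estimator nearly attains the smallest risk in a prescribed finite list of affine competitors, provided the smoother's risk is at most $\sigma^2$ (Theorem 2).
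* For SBF and additive splines with the usual order of smoothing and normal errors, the dominating estimator can have risk $o_p(n^{-4/5})$ at every additive function with twice continuously differentiable components. It also adapts to higher smoothness and has a nearly parametric rate on a prescribed, possibly nonlinear, family (Theorem 4).
* The dimension three is sharp (Theorem 3). In particular, the smoothing spline can be dominated if and only if $d\ge2$.

The main idea is that the small gain from Stein's phenomenon can pay for a large gain elsewhere. A cautious switch to a better-fitting competitor does very little harm in the worst case, and shrinking the linear part covers that harm. To avoid estimating $\sigma^2$, we balance the residual sum of squares and the degrees of freedom separately, for each data vector.

We remark that the closest earlier result is that of Cohen (1966), who characterized the admissible linear estimators of a normal mean with known variance. His theorem shows that the smoothers above are inadmissible for $d\ge2$, but does not describe how much can be gained. George (1986) combined domination with adaptation to several subspaces, for the unsmoothed normal mean. Exponential weighting and related methods give oracle inequalities for linear and affine estimators (Leung and Barron, 2006; Giraud, 2008; Dalalyan and Salmon, 2012; Bellec, 2018). These have positive remainders, so they do not by themselves dominate a given candidate. Trippe, Deshpande and Broderick (2022) control the probability that a switch increases the loss, but do not obtain domination in risk.

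We also remark on what we borrow. The normalization of residuals comes from generalized cross-validation (Craven and Wahba, 1979; Li, 1986). Protecting a default by giving it almost all the prior weight is familiar in sequential prediction (Even-Dar et al., 2008). The shrinkage step goes back to Stein (1956). That the rate $n^{-4/5}$ can be beaten at each fixed function is a known form of superefficiency (Brown, Low and Zhao, 1997). Our contribution is to show that these gains are compatible with exact domination of the smoother, even when the variance is unknown.

Section 2 describes the smoothers and a criterion for domination. Section 3 gives the construction and its theory, and Section 4 applies it to additive regression. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Smoothing operations

We condition on the design points $X_i=(X_{i1},\ldots,X_{id})$ and write $Y=\mu+\varepsilon\in\mathbb R^n$, where $\mu_i=m(X_i)$. The risk of an estimator $T$ is

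$$R(T):=n^{-1}\mathrm E|T(Y)-\mu|^2 .$$

For a matrix $S$, we write $R(S)$ for the risk of $SY$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

### 2.1. Smooth backfitting and additive splines

For $x,u\in[0,1]$, put $K_h(x,u):=K((x-u)/h)\big/\int_0^1K((t-u)/h)\,dt$ and $v_{ij}(x):=(1,(X_{ij}-x)/h)^\top$. Define

$$\hat M_{jj}(x):=\frac1n\sum_i v_{ij}(x)v_{ij}(x)^\top K_h(x,X_{ij}),$$

$$\hat M_{jk}(x,u):=\frac1n\sum_i v_{ij}(x)v_{ik}(u)^\top K_h(x,X_{ij})K_h(u,X_{ik}),\qquad j\ne k.$$

For a response vector $y$, let $\tilde f_j(x):=\hat M_{jj}(x)^{-1}n^{-1}\sum_iv_{ij}(x)K_h(x,X_{ij})y_i$. Local linear SBF solves

$$f_j(x)=\tilde f_j(x)-\sum_{k\ne j}\int_0^1\hat M_{jj}(x)^{-1}\hat M_{jk}(x,u)f_k(u)\,du,\qquad 1\le j\le d. \tag{2.1}$$

The fitted value $(Sy)_i$ is the first entry of $\sum_jf_j(X_{ij})$.

The additive smoothing spline minimizes $\sum_i(y_i-\sum_jf_j(X_{ij}))^2+n\lambda\sum_j\int_0^1(f_j'')^2$ over real-valued functions $f_j$. Its fitted values also have the form $Sy$.

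The following assumptions are needed only for asymptotic statements.

(A1) The $X_i$ are i.i.d. Their density on $[0,1]^d$ is bounded away from zero and infinity, and has continuous bivariate marginals.

(A2) The kernel $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$. Also, $h\asymp n^{-1/5}$ and $\lambda\asymp n^{-4/5}$.

**Proposition 1.** *Assume (A1) and (A2), and let $S$ be either smoother. There is a constant $C$ such that, with probability tending to one, $S$ is well defined, reproduces the $(d+1)$-dimensional space of linear functions at the design points, and satisfies*

$$\|S\|\le C,\qquad |\operatorname{tr}S|\le C\sqrt n,\qquad C^{-1}n^{1/5}\le\|S\|_F^2\le Cn^{1/5}.$$

*If $m$ is additive with twice continuously differentiable components, then $|S\mu-\mu|^2=O_p(n^{1/5})$.*

### 2.2. A criterion for domination

The divergence of $T$ is its number of degrees of freedom (Stein, 1981). We compare $T$ with $S$ through the two conditions

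$$|y-T(y)|\le|y-Sy|,\qquad \operatorname{div}T(y)\le\operatorname{tr}S. \tag{2.2}$$

**Proposition 2.** *Let $n\ge2$ and $S\ne I$. Suppose that $T$ is Lipschitz, that (2.2) holds almost everywhere, and that its first inequality is strict whenever $Sy\ne y$. Then $R(T)<R(S)$ for every $\mu\in\mathbb R^n$ and every spherically symmetric $\varepsilon$ with $0<\mathrm E|\varepsilon|^2<\infty$.*

*Conversely, let $S$ be any matrix and $T$ any estimator. If $R(T)\le R(S)$ for all $\mu$ and all error laws $N(0,\sigma^2I)$, then the first inequality in (2.2) holds almost everywhere.*

## 3. Help with an exact guarantee

### 3.1. Construction of the estimator

Let $L$ be a subspace of $\mathbb R^n$, with orthogonal projection $\Pi$. Consider affine estimators $T_k(y)=S_ky+b_k$ for $0\le k\le M$, where $T_0(y)=Sy$ is the smoother to be dominated. A smoother $S'$ helped by a vector $g$ gives the competitor $g+S'(y-g)$, which has this form.

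(B1) The dimension $p$ of $L$ is at least three. For all $k$, we have $S_kv=v$ for $v\in L$, and $c_k:=1-n^{-1}\operatorname{tr}S_k>0$.

Define the normalized residuals and their linear parts by

$$r_k(y):=c_k^{-1}(I-\Pi)(y-T_k(y)),\qquad B_k:=c_k^{-1}(I-\Pi)(I-S_k).$$

Then $\Pi B_k=B_k\Pi=0$ and $\operatorname{tr}B_k=n$. Put $\Lambda:=\max_k\|B_k\|$, so that $\Lambda\ge1$.

(B2) If $M\ge1$, then $n\ge8\Lambda$.

Condition (B2) holds whenever $\operatorname{tr}(I-S_k)\ge8\|I-S_k\|$ for all $k$.

Fix $0<\alpha\le1/50$, and put

$$\beta:=\frac{\alpha}{60\Lambda},\qquad \nu:=\frac1{4\Lambda},\qquad s:=\frac{|r_0|}{\sqrt n},\qquad \phi:=\frac{s^2}{s^2+|\Pi y|^2}.$$

If $M\ge1$, also put $\eta:=1/(nM\Lambda)$. Where $s>0$, define for $1\le k\le M$

$$\begin{aligned}
G_k&:=\frac{|r_0|^2-|r_k|^2}{s^2},&
\Delta_k&:=\Big(r_k-r_0,\ \Lambda^{-1}(B_k^\top r_k-B_0^\top r_0)\Big)\in\mathbb R^{2n},\\
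V_k&:=\beta^{-2}+\frac{|\Delta_k|^2}{s^2},&
U_k&:=\min\{G_k,\ 2G_k-4\alpha V_k\},\\
e_k&:=\eta\phi\,(e^{\beta U_k}-1)_+,&
\tilde r_k&:=(1+\alpha V_k/n)\,r_k .
\end{aligned}$$

Let $e_0:=1$, $\tilde r_0:=r_0$, $Z:=\sum_{k=0}^Me_k$ and $w_k:=e_k/Z$. Finally, set

$$\bar r:=\sum_{k=0}^Mw_k\tilde r_k,\qquad \rho:=\Big(1-\frac{\nu^2\phi}{n}\Big)\bar r+\nu\phi\,\Pi y,\qquad \hat\mu(y):=y-c_0\rho, \tag{3.1}$$

with $\rho:=0$ where $s=0$.

Here $G_k$ measures the gain of competitor $k$ in the generalized cross-validation score. The competitor receives weight only if $G_k>2\alpha V_k$. Choosing weights from the data uses degrees of freedom, and the factor $1+\alpha V_k/n$ recovers them by giving up part of the gain in fit. This fails where a weight is just becoming positive. The remaining deficit is covered by the shrinkage term $\nu\phi\,\Pi y$.

### 3.2. Domination and adaptation

**Theorem 1.** *Assume (B1) and (B2). Then $\hat\mu$ is Lipschitz, and*

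$$|y-\hat\mu(y)|<|y-Sy|\quad\text{whenever }Sy\ne y,\qquad\quad \operatorname{div}\hat\mu\le\operatorname{tr}S\quad\text{almost everywhere}.$$

*Consequently, $R(\hat\mu)<R(S)$ for every $\mu\in\mathbb R^n$ and every spherically symmetric $\varepsilon$ with $0<\mathrm E|\varepsilon|^2<\infty$.*

The theorem holds however poor the competitors are. The next result shows that $\hat\mu$ still makes full use of the good ones.

**Theorem 2.** *Assume (B1), (B2), $M\ge1$ and $t:=n^{-1}\max_k|\operatorname{tr}S_k|\le1/2$. Let $\varepsilon\sim N(0,\sigma^2I)$, and suppose that $R(S)\le\sigma^2$. Put $\ell:=\log\{nM(1+|\mu|^2/\sigma^2)\}$. Then, for an absolute constant $C$,*

$$\sqrt{R(\hat\mu)}\le(1+C\alpha)\min_{0\le k\le M}\sqrt{R(T_k)}+C\sigma\left\{t+\frac{\Lambda R(S)}{\sigma^2}+\Lambda\sqrt{\frac{p+\ell}{\alpha n}}\right\}. \tag{3.2}$$

In our applications the first two terms in braces are $O_p(n^{-1/2})$, so the last term determines the remainder.

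### 3.3. Limits of the guarantee

**Theorem 3.** *(i) Let $S$ be symmetric with all eigenvalues at most one, and with at most two of them equal to one. Then $y\mapsto Sy$ is the only Lipschitz map that satisfies (2.2) almost everywhere.*

*(ii) Let $Y\sim N(\mu,\sigma^2I)$, with both $\mu\in\mathbb R^n$ and $\sigma>0$ unknown. Then $SY$ is admissible if and only if either $S=I$, or $S$ is symmetric with all eigenvalues in $[0,1]$ and at most two of them equal to one.*

Thus the identity is the only linear estimator whose admissibility can depend on whether $\sigma$ is known. For $n>d+1$ and almost every design under (A1), the smoothing spline is symmetric with eigenvalues in $[0,1]$, exactly $d+1$ of which equal one. It is therefore admissible for $d=1$ and inadmissible for $d\ge2$.

The logarithm in (3.2) cannot be removed in general, even when the variance is known.

**Proposition 3.** *Let $\varepsilon\sim N(0,I)$ and $n\ge e^{4p}$, and let $v$ be a unit vector orthogonal to $L$. If $R(T)\le R(\Pi)$ for all $\mu$, then there is a $\mu$ at which*

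$$nR(\Pi+vv^\top)=p+1\qquad\text{and}\qquad nR(T)\ge\tfrac1{16}\log\{n(1+|\mu|^2)\}.$$

## 4. The guarantee in action

### 4.1. Dominating smooth backfitting and additive splines

Let $S$ be either smoother of Section 2.1, and let $L$ be the space of linear functions at the design points. Choose any family $\{g(\cdot,\theta):\theta\in\Theta\}$ that contains the zero function. We require that $\Theta$ be a bounded subset of a Euclidean space and that $g$ be Lipschitz in $\theta$, uniformly in $x$. Write $g_\theta\in\mathbb R^n$ for its values at the design points.

Let $P_{q,J}$ be the least squares projection onto additive piecewise polynomials of degree at most $q$ on $2^J$ equal intervals. As competitors we take

$$g_\theta+P_{q,J}(y-g_\theta),\qquad q\ge1,\quad J\ge0,\quad q2^J\le\sqrt n, \tag{4.1}$$

where $\theta$ ranges over a minimal $n^{-1}$-net of $\Theta$. We set $\alpha:=\min\{1/50,1/\log n\}$.

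**Theorem 4.** *Assume (A1), (A2) and $d\ge2$.*

*(i) With probability tending to one, the design is such that $R(\hat\mu)<R(S)$ for all regression functions and all the error laws of Theorem 1 simultaneously.*

*Suppose further that the errors are i.i.d. $N(0,\sigma^2)$ and independent of the design, and that $m$ is a fixed additive function with twice continuously differentiable components.*

*(ii) We have $R(\hat\mu)=o_p(n^{-4/5})$ and $R(\hat\mu)/R(S)\to0$ in probability. The ratio also tends to zero if its denominator is the risk of the helped SBF estimator of Hong, Lee and Park (2023), for any fixed helping functions and any bandwidth of order $n^{-1/5}$.*

*(iii) If, for some $\theta\in\Theta$ and some integer $r\ge2$, the function $m-g(\cdot,\theta)$ is additive with $r$ times continuously differentiable components, then $R(\hat\mu)=O_p(n^{-2r/(2r+1)})$.*

*(iv) If $m-g(\cdot,\theta)$ is linear for some $\theta\in\Theta$, then $R(\hat\mu)=O_p(n^{-1}\log^2n)$.*

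One estimator has all four properties, and it uses no knowledge of $\sigma$, $r$ or $\theta$.

### 4.2. Data-driven smoothers and non-normal errors

If bounds on the error law are available, a simpler construction gives exact help to nonlinear smoothers under heteroscedasticity. Let $L$ again have dimension $p$.

(A3) The $\varepsilon_i$ are independent with mean zero. For known $\sigma_0>0$, $K_0$ and $1\le\kappa<p-1$, we have $\sigma_0^2\le\operatorname{Var}(\varepsilon_i)\le\kappa\sigma_0^2$ and $\mathrm E\exp\{\varepsilon_i^2/(K_0\sigma_0)^2\}\le2$.

In additive regression the condition on $\kappa$ reads $\kappa<d$.

Let $\delta$ be any estimator with $\Pi\delta(y)=\Pi y$. This holds for penalized least squares with an unpenalized linear part, however the smoothing parameters are chosen. Let $P$ be the orthogonal projection onto a $D$-dimensional subspace of $L^\perp$. Put $W:=P(Y-\delta(Y))$ and

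$$\check\mu:=\delta(Y)+\Big(1-\frac{\tau}{|W|}\Big)_+W-\frac{p-1-\kappa}{8}\cdot\frac{\Pi Y}{\omega+|\Pi Y|^2/\sigma_0^2},$$

where $\tau:=C_1\sigma_0\big\{\sqrt D+2\sqrt{\log(\omega+|\Pi Y|^2/\sigma_0^2)}\big\}$.

**Theorem 5.** *Assume (A3). There are constants $C_1$, $\omega$ and $C$, depending only on $(p,\kappa,K_0)$, such that $R(\check\mu)<R(\delta)$ at every $\mu$ where $R(\delta)<\infty$, and*

$$R(\check\mu)\le n^{-1}\mathrm E|(I-\Pi-P)(\delta(Y)-\mu)|^2+Cn^{-1}\sigma_0^2\{D+\log(2+|\mu|/\sigma_0)\}.$$

So the error of $\delta$ in any prescribed directions is removed, up to a nearly parametric remainder. Hong, Lee and Park (2023) remove the leading bias in the directions $(g_j''(X_{ij}))_{i\le n}$. To do the same with exact domination, choose $P$ so that the range of $\Pi+P$ contains these vectors.

**Remark 1.** For i.i.d. normal errors, the condition $\Pi\delta(y)=\Pi y$ may be replaced by equivariance: $\delta(y+v)=\delta(y)+v$ for $v\in L$. This covers SBF with a cross-validated bandwidth. Indeed, $\Pi(\delta(Y)-\mu)$ is then the sum of $\Pi\varepsilon$ and a function of the independent vector $(I-\Pi)Y$. Hence $\delta+\Pi(Y-\delta)$ has no larger risk than $\delta$, and Theorem 5 applies to it.

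## 5. Concluding remarks

Our results concern the risk of the whole regression function at the design points. They do not cover pointwise risk or the individual components. The estimator $\hat\mu$ contains a small multiple of the residuals, so it is not exactly a smooth additive fit. This cannot be avoided in general: by Proposition 2, when $\sigma$ is unknown, a least squares projection cannot be dominated by an estimator with values in its own range.

The domination is exact at every sample size where (B1) and (B2) hold, but its margin can be very small. Our constants are conservative, and the large gains in Theorem 4 are asymptotic statements at a fixed function. We make no claim about their size in moderate samples. Sharper constants, and a version of Theorem 1 for independent errors of unknown law, remain open.

## Appendix A: Proofs of results in Section 3

### A.1. Proof of Theorem 1

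We work on $\{s>0\}$, where all the quantities in (3.1) are locally Lipschitz. Derivatives are taken almost everywhere. Write $\nabla^\perp:=(I-\Pi)\nabla$. Since $\nabla s\in L^\perp$ and $|\nabla s|\le\Lambda/\sqrt n$,

$$s|\nabla^\perp\log\phi|\le2\Lambda/\sqrt n. \tag{A.1}$$

We first claim that

$$\bar r\in L^\perp,\qquad |\bar r|\le|r_0|,\qquad \operatorname{div}\bar r\ge n-\frac{\phi}{8\Lambda}. \tag{A.2}$$

This is clear if $M=0$, so let $M\ge1$.

*Bounds for one competitor.* Call $k\ge1$ active if $U_k>0$. For inactive $k$ we have $e_k=0$, and $\nabla e_k=0$ almost everywhere. For active $k$,

$$2\alpha V_k<G_k\le n,\qquad |r_k|<|r_0|.$$

We have $s\nabla G_k=2(B_0^\top r_0-B_k^\top r_k)/s-2G_k\nabla s$ and $G_k\le2\sqrt n\,|r_k-r_0|/s$. Also, the Jacobian of $\Delta_k$ has norm at most $\sqrt5\Lambda$. It follows that

$$s|\nabla G_k|\le4.5\Lambda\sqrt{V_k},\qquad s|\nabla V_k|\le4.5\Lambda\sqrt{V_k}+2\Lambda V_k/\sqrt n. \tag{A.3}$$

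Since $V_k\le n/(2\alpha)$ and $\alpha\le1/50$, this gives

$$s|\nabla U_k|\le(9+18\alpha+\sqrt{32\alpha})\Lambda\sqrt{V_k}\le11\Lambda\sqrt{V_k}.$$

Now $\nabla e_k=e_k\nabla\log\phi+\beta(e_k+\eta\phi)\nabla U_k$. Using (A.1), $n\ge8$ and $\beta\sqrt{V_k}\ge1$, we obtain

$$s|\nabla^\perp e_k|\le\beta\Lambda\sqrt{V_k}\,(12e_k+11\eta\phi). \tag{A.4}$$

Put $x:=\alpha V_k/n$. Then $|\tilde r_k|^2\le(1+x)^2(1-2x)|r_0|^2\le|r_0|^2$, which proves the bound on $|\bar r|$. Furthermore,

$$|\tilde r_k-r_0|\le s\sqrt{V_k}\,(1+\sqrt{\alpha/2})\le1.1\,s\sqrt{V_k}. \tag{A.5}$$

By (A.3), (B2) and $\sqrt{V_k}\ge60\Lambda/\alpha$,

$$\operatorname{div}\tilde r_k=n+\alpha V_k+\frac\alpha n\nabla V_k^\top r_k
\ge n+\alpha V_k\Big(1-\frac{4.5\Lambda}{\sqrt{nV_k}}-\frac{2\Lambda}n\Big)\ge n+\frac{\alpha V_k}2. \tag{A.6}$$

*The cost of the weights.* We have

$$\operatorname{div}\bar r=\sum_{k\ge0}w_k\operatorname{div}\tilde r_k+Z^{-1}\sum_{k\ge1}(\nabla e_k)^\top(\tilde r_k-\bar r).$$

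By (A.6), the first sum is at least $n+(\alpha/2)\sum_{k\ge1}w_kV_k$. In the second sum, $\tilde r_k-\bar r\in L^\perp$, so (A.4) applies. For active $k$, (A.5) and $|\tilde r_k|,|\bar r|\le|r_0|$ give the two bounds

$$|\tilde r_k-\bar r|\le1.1\,s\Big(\sqrt{V_k}+\sum_{j\ge1}w_j\sqrt{V_j}\Big),\qquad |\tilde r_k-\bar r|\le2\sqrt n\,s.$$

Use the first bound for the term $12e_k$ in (A.4), and the second for the term $11\eta\phi$. By the Cauchy–Schwarz inequality and $Z\ge1$, the second sum is then at most

$$26.4\,\beta\Lambda\sum_{k\ge1}w_kV_k+\frac{22\beta\Lambda nM\eta\phi}{\sqrt{2\alpha}}\le\frac\alpha2\sum_{k\ge1}w_kV_k+\frac\phi{8\Lambda}$$

in absolute value. This proves (A.2).

*The shrinkage step.* The two terms of $\rho$ are orthogonal, and $\phi|\Pi y|^2=(1-\phi)s^2$. Hence

$$|\rho|^2\le\Big(1-\frac{\nu^2\phi}n\Big)ns^2+\nu^2\phi(1-\phi)s^2=|r_0|^2-\nu^2\phi^2s^2<|r_0|^2. \tag{A.7}$$

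Since $p\ge3$, we have $\operatorname{div}(\phi\,\Pi y)=p\phi-2\phi(1-\phi)\ge\phi$. By (A.1) and (A.2), $|\nabla\phi^\top\bar r|\le2\Lambda\phi$. Therefore

$$\operatorname{div}\rho\ge n+\phi\Big\{\nu-\frac1{8\Lambda}-\nu^2\Big(1+\frac{2\Lambda}n\Big)\Big\}\ge n. \tag{A.8}$$

For the last inequality, note that (B1) forces $n\ge4$, so that $\nu^2(1+2\Lambda/n)\le2\Lambda\nu^2=1/(8\Lambda)$.

We have $c_0|r_0|\le|y-Sy|$ and $n-c_0n=\operatorname{tr}S$. Thus (A.7) and (A.8) give the two inequalities of the theorem on $\{s>0\}$. The set $\{s=0\}$ is a proper subspace, and $\hat\mu(y)=y$ there, so the first inequality holds on it as well.

*Regularity.* We have $s|\nabla\log\phi|\le2\Lambda+1$ and $\phi|\Pi y|\le s/2$, and $V_k\le n/(2\alpha)$ for active $k$. With the bounds above, these show that the Jacobian of $\rho$ is bounded on $\{s>0\}$. By (A.7), $\rho$ is continuous on $\{s=0\}$. Hence $\rho$ is Lipschitz, and Proposition 2 completes the proof. ∎

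### A.2. Proof of Theorem 2

Below, $C$ denotes absolute constants. Put

$$z_k:=\varepsilon-r_k(Y)=(I-B_k)\varepsilon-r_k(\mu),\qquad z_k':=(I-B_k)^\top\varepsilon,$$

and $Q_k:=\mathrm E|z_k|^2=\sigma^2\|I-B_k\|_F^2+|r_k(\mu)|^2$.

*Concentration.* Let $\Xi$ be the smallest nonnegative number such that, for all $0\le k\le M$,

$$\big||z_k|^2-Q_k\big|+2|\varepsilon^\top z_k|\le\alpha Q_k+\Xi,\qquad |z_k'|^2\le(1+\alpha)Q_k+\Xi. \tag{A.9}$$

Since $\operatorname{tr}B_k=n$, the variable $\varepsilon^\top z_k$ has mean zero. Also, $\mathrm E|z_k'|^2\le Q_k$. After centering, each of $\varepsilon^\top z_k$, $|z_k|^2$ and $|z_k'|^2$ has the form $\varepsilon^\top F\varepsilon-\sigma^2\operatorname{tr}F+v^\top\varepsilon$, where

$$\|F\|\le4\Lambda^2,\qquad \sigma^4\|F\|_F^2+\sigma^2|v|^2\le C\Lambda^2\sigma^2Q_k.$$

Such a variable exceeds $C\{(\sigma^2\|F\|_F+\sigma|v|)\sqrt x+\sigma^2\|F\|x\}$ in absolute value with probability at most $4e^{-x}$. This follows from Example 2.12 of Boucheron, Lugosi and Massart (2013) and the normal tail bound. The threshold is at most $\alpha Q_k/3+C\Lambda^2\sigma^2x/\alpha$, so a union bound gives

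$$\mathrm E\,\Xi\le C\Lambda^2\sigma^2\log(2M)/\alpha. \tag{A.10}$$

Put $G_0=U_0:=0$. Since $|r_k|^2=|\varepsilon|^2-2\varepsilon^\top z_k+|z_k|^2$, (A.9) implies that, for all $j$ and $k$,

$$s^2(G_k-G_j)\ge(1-\alpha)Q_j-(1+\alpha)Q_k-2\Xi. \tag{A.11}$$

*The weights find a good competitor.* Let $k$ minimize $Q_k$, and suppose first that $k\ge1$. From $B_j^\top r_j=\varepsilon-z_j'-B_j^\top z_j$ and (A.9), we get

$$|\Delta_k|^2\le10(1+\alpha)(Q_0+Q_k)+20\Xi.$$

Apply (A.11) with $j=0$, and use $Q_0\ge Q_k$ and $42\alpha<1$. This gives

$$s^2(G_k-U_k)=s^2(4\alpha V_k-G_k)_+\le84\alpha Q_k+4\Xi+4\alpha\beta^{-2}s^2. \tag{A.12}$$

Next, $Z\ge\eta\phi\,e^{\beta U_k}$, and $e_j\le\eta\phi\,e^{\beta U_j}$ for $j\ge1$. Hence

$$\sum_jw_je^{-\beta U_j}\le\frac{1+M\eta\phi}{Z}\le\frac{2e^{-\beta U_k}}{\eta\phi}.$$

By Jensen's inequality and $G_j\ge U_j$,

$$\sum_jw_jG_j\ge U_k-\beta^{-1}\log\{2/(\eta\phi)\}.$$

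Combining this with (A.12), we obtain

$$s^2\sum_jw_j(G_k-G_j)\le84\alpha Q_k+4\Xi+C\alpha^{-1}\Lambda^2s^2\log\{2/(\eta\phi)\}.$$

The last inequality also holds if $k=0$, because $G_j\ge0$ whenever $w_j>0$. By (A.9) and (A.11), it follows that

$$\sum_jw_j|z_j|^2\le(1+C\alpha)\min_kQ_k+C\Xi+C\alpha^{-1}\Lambda^2s^2\log\{2/(\eta\phi)\}. \tag{A.13}$$

*Comparison of $Q_k$ with $R(T_k)$.* We have

$$z_k=\Pi\varepsilon+(1-c_k^{-1})(I-\Pi)\varepsilon+c_k^{-1}(I-\Pi)(T_k(Y)-\mu).$$

With $t_k:=|\operatorname{tr}S_k|/n\le1/2$, this gives

$$\sqrt{Q_k/n}\le(1+2t_k)\sqrt{R(T_k)}+2t_k\sigma+\sigma\sqrt{p/n}. \tag{A.14}$$

Both $t_0^2$ and $p/n$ are at most $\|S\|_F^2/n\le R(S)/\sigma^2$. Hence $Q_0\le25nR(S)$, and $\mathrm Es^2=\sigma^2+Q_0/n$ lies in $[\sigma^2,26\sigma^2]$. The function $(x,y)\mapsto x\log(1+y/x)$ is concave and increasing in $x$. By Jensen's inequality and $\Lambda\le n/8$,

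$$\mathrm E\big[s^2\log\{2/(\eta\phi)\}\big]\le26\sigma^2\big\{\log(2nM\Lambda)+\log(1+p+|\mu|^2/\sigma^2)\big\}\le C\sigma^2\ell. \tag{A.15}$$

*The corrections are small.* By (3.1),

$$|\varepsilon-\rho|\le\Big|\sum_jw_jz_j\Big|+H+s,\qquad H:=\sum_{j\ge1}w_j\frac{\alpha V_j}n|r_j|. \tag{A.16}$$

For active $j$ we have $\alpha V_j\le G_j/2$ and $s^2G_j\le|r_0|^2$. Also, (A.11) gives $s^2G_j\le2Q_0+2\Xi$. Therefore

$$H\le\min\Big\{\frac{|r_0|}2,\ \frac{Q_0+\Xi}{|r_0|}\Big\}\le\frac{Q_0}{|r_0|}+\sqrt\Xi.$$

The singular values of $B_0$ are at most $\Lambda$, and their sum is at least $n$. So the number $N$ of those that are at least $1/2$ satisfies $N\ge n/(2\Lambda)\ge4$. It follows that $|r_0|^2$ is stochastically larger than $\sigma^2\chi^2_N/4$, and hence $\mathrm E|r_0|^{-2}\le16\Lambda/(n\sigma^2)$. Thus

$$\sqrt{\mathrm EH^2/n}\le100\sqrt\Lambda\,R(S)/\sigma+\sqrt{\mathrm E\,\Xi/n}. \tag{A.17}$$

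Finally, $\hat\mu-\mu=(1-c_0)\varepsilon+c_0(\varepsilon-\rho)$ with $|1-c_0|\le t$. Apply Minkowski's inequality, (A.10) and (A.13)–(A.17). Since $\min_kR(T_k)\le\sigma^2$, every term of the form $t\min_k\sqrt{R(T_k)}$ is at most $t\sigma$. This gives (3.2). ∎

### A.3. Proof of Theorem 3

(i) The argument follows the recurrence criterion of Brown (1971). Put $A:=I-S$ and $\gamma(y):=T(y)-Sy$. Then (2.2) says that

$$|\gamma|^2\le2\gamma^\top Ay,\qquad \operatorname{div}\gamma\le0.$$

With $w(y):=\exp(-y^\top Ay/2)$, it follows that $\operatorname{div}(w\gamma)\le-w|\gamma|^2/2$.

Let $a$ be the projection of $y$ on $\ker A$, and let $\chi(a)$ be Lipschitz with compact support. Multiply the last inequality by $\chi^2$ and integrate by parts. This is justified because $|\gamma|\le2|Ay|$ and $w$ has Gaussian decay orthogonally to $\ker A$. The Cauchy–Schwarz inequality then gives

$$\int\chi^2w|\gamma|^2\le16\int w|\nabla\chi|^2.$$

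Take $\chi(a):=\min\{1,(2-\log|a|/\log x)_+\}$, or $\chi:=1$ if $\ker A=\{0\}$. Since $\dim\ker A\le2$, the right side tends to zero as $x\to\infty$. Hence $\gamma=0$.

(ii) Cohen (1966) proved that, for known $\sigma$, the estimator $SY$ is admissible if and only if $S$ is symmetric with eigenvalues in $[0,1]$, at most two of which equal one. Such an estimator remains admissible when $\sigma$ is unknown. The identity is admissible by the converse in Proposition 2.

For necessity, write

$$nR(S)=|A\mu|^2+\sigma^2(n-2\operatorname{tr}A+\operatorname{tr}A^\top A).$$

If $A$ is not symmetric and positive semidefinite, then replacing it by $(A^\top A)^{1/2}$ lowers the risk for all $(\mu,\sigma)$. If it is, but has an eigenvalue above one, then truncating its eigenvalues at one does so. In the remaining case, $A\ne0$ is positive semidefinite with $\dim\ker A\ge3$. Theorem 1 then applies with $M=0$ and $L=\ker A$. ∎

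### A.4. Proof of Proposition 3

We use the constrained risk argument of Brown and Low (1996). Draw $\theta$ from $N(0,n\Pi)$. When $\mu=\theta$, the Bayes risk for estimating $\theta$ is $pn/(n+1)$, while the total average risk $nR(T)$ is at most $p$. Hence $\mathrm E(v^\top T)^2\le p/(n+1)$.

Now let $\mu=\theta+\sqrt{\log n}\,v$. The likelihood ratio of this law of $Y$ with respect to the previous one has second moment $n$. By the Cauchy–Schwarz inequality, $\mathrm E|v^\top T|\le\sqrt p$ under the new law. So the average of $nR(T)$ over $\theta$ is at least

$$(\sqrt{\log n}-\sqrt p)^2\ge\tfrac14\log n.$$

The average of $\log\{n(1+|\mu|^2)\}$ is at most $\log\{n(1+pn+\log n)\}\le4\log n$. Some $\theta$ therefore gives the stated inequality. The estimator $(\Pi+vv^\top)Y$ is unbiased at all these $\mu$. ∎

## Appendix B: Proofs of theorems in Section 4

### B.1. Proof of Theorem 4

Each $P_{q,J}$ is an orthogonal projection of rank at most $2d\sqrt n$ whose range contains $L$. By Proposition 1, with probability tending to one, (B1) and (B2) hold with $\Lambda=O(1)$ and $t=O(n^{-1/2})$. Theorem 1 gives (i).

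Under the further assumptions, $R(S)=O_p(n^{-4/5})$ and $\ell=O(\log n)$. Theorem 2 therefore yields

$$\sqrt{R(\hat\mu)}\le(1+o(1))\min_k\sqrt{R(T_k)}+O_p(n^{-1/2}\log n). \tag{B.1}$$

The risk of the competitor (4.1) is at most

$$n^{-1}|(I-P_{q,J})(\mu-g_\theta)|^2+\sigma^2d(q+1)2^J/n.$$

Replacing $\theta$ by the nearest point of the net changes $g(\cdot,\theta)$ by $O(n^{-1})$, uniformly.

For (iii), take $q=r$ and $2^J\asymp n^{1/(2r+1)}$, and use Taylor's theorem. For (iv), take $q=1$ and $J=0$.

For (ii), take $g=0$, $q=2$ and $2^J\asymp xn^{1/5}$, with $x>0$ fixed. Since the $m_j''$ are uniformly continuous, the squared bias is $o(n^{-4/5})$. The variance is at most a constant times $xn^{-4/5}$. Letting $x\to0$ in (B.1) gives $R(\hat\mu)=o_p(n^{-4/5})$.

By Proposition 1, $R(S)\ge\sigma^2\|S\|_F^2/n$ is at least a constant times $n^{-4/5}$ with probability tending to one. At the design points, the helped estimator of Hong, Lee and Park (2023, equations (3.2) and (4.4)) has matrix

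$$S+P'(I-S)=(I-P')S+P'.$$

Here $S$ is the SBF matrix, and $P'$ projects onto the span of the $d$ vectors $(I-S)(g_j(X_{ij}))_{i\le n}$. This matrix has Frobenius norm at least $\|S\|_F-\sqrt d\,\|S\|$, so the same lower bound holds for its risk. ∎

### B.2. Proof of Theorem 5

By scaling, let $\sigma_0=1$. Constants $C$ depend only on $(p,\kappa,K_0)$. Put

$$\theta:=\Pi\mu,\quad \xi:=\Pi\varepsilon,\quad a:=\theta+\xi,\quad u:=\omega+|\theta|^2,\quad \Gamma:=p-1-\kappa,$$

and take $\omega\ge p\kappa$. All moments of $\xi$ that we use are bounded by $C$. Since $|\theta|^2\le2|a|^2+2|\xi|^2$,

$$\frac u{\omega+|a|^2}\le2+\frac{2|\xi|^2}\omega. \tag{B.2}$$

The errors of $\check\mu$ and $\delta$ agree outside the range of $\Pi+P$, so we compare them on the two ranges.

*The gain on $L$.* Let $\Sigma$ be the covariance of $\xi$ on $L$. Its eigenvalues lie in $[1,\kappa]$, so $\operatorname{tr}\Sigma-2\|\Sigma\|\ge\Gamma$. Put $x:=2\theta^\top\xi+|\xi|^2$, so that $\omega+|a|^2=u+x$. Following Stein (1956), we use

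$$\frac1{u+x}=\frac1u-\frac x{u^2}+\frac{x^2}{u^2(u+x)}.$$

Both $|\xi^\top a|$ and $|x|$ are at most $2\sqrt u(|\xi|+|\xi|^2)$. Together with (B.2), this gives

$$\mathrm E\frac{\xi^\top a}{\omega+|a|^2}\ge\frac{\operatorname{tr}\Sigma}u-\frac{2\theta^\top\Sigma\theta}{u^2}-\frac C{u^{3/2}}\ge\frac\Gamma{2u}$$

for large enough $\omega$. By (B.2) again, $\mathrm E\{|a|^2/(\omega+|a|^2)^2\}\le4/u$. Hence

$$\mathrm E|\Pi(\check\mu-\mu)|^2-\mathrm E|\xi|^2\le-\frac{\Gamma^2}{16u}. \tag{B.3}$$

*The loss on the range of $P$.* The vector $P\check\mu$ is the projection of $P\delta$ onto the ball of radius $\tau$ about $PY$. Let $\mu'$ be the projection of $P\mu$ onto the same ball, and put $v:=P(\delta-\check\mu)$. Then $v^\top(P\check\mu-\mu')\ge0$, so

$$|P(\delta-\mu)|^2-|P(\check\mu-\mu)|^2\ge|v|^2+2v^\top(\mu'-P\mu)\ge-(|P\varepsilon|-\tau)_+^2. \tag{B.4}$$

By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), we may choose $C_1$ so that $N:=(|P\varepsilon|/C_1-\sqrt D)_+$ satisfies $\mathrm P(N>x)\le2e^{-x^2}$ for all $x>0$. For $x\ge0$, we have $(N-x)_+^2\le2\exp\{(N^2-x^2)/2\}$. Take $x^2=4\log(\omega+|a|^2)$. By (B.2) and Hölder's inequality,

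$$\mathrm E(|P\varepsilon|-\tau)_+^2\le2C_1^2\,\mathrm E\frac{e^{N^2/2}}{(\omega+|a|^2)^2}\le\frac C{\omega u}.$$

For large enough $\omega$, this is smaller than the gain in (B.3). With (B.4), this proves the domination.

The risk bound follows from (B.3), the inequality $|P(\check\mu-\mu)|\le\tau+|P\varepsilon|$, and Jensen's inequality for $\mathrm E\tau^2$. ∎

## Appendix C: Further technical details

### C.1. Proof of Proposition 1

*Smooth backfitting.* Standard uniform bounds for kernel averages show that the following hold with probability tending to one.

* Every interval of length $h$ in one coordinate contains between $C^{-1}nh$ and $Cnh$ design points.
* Every square of side $h$ in two coordinates contains at most $Cnh^2$ design points.
* The matrices $\hat M_{jj}(x)^{-1}$ and $\hat M_{jk}(x,u)$ are uniformly bounded.

On this event, $\|\tilde f_j\|_{L^2}\le C|y|/\sqrt n$ for every $y$.

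We use Lemmas 1 and 3 and displays (C.7)–(C.8) of Hong, Lee and Park (2023). They show that, on a design event of probability tending to one, (2.1) has a solution for every $y$. The solution is unique up to constants that sum to zero, and can be chosen with

$$\max_j\|f_j\|_{L^2}\le C\max_j\|\tilde f_j\|_{L^2}.$$

For $y_i=a_0+\sum_ja_jX_{ij}$, the functions $f_j(x)=(a_0/d+a_jx,\ ha_j)^\top$ solve (2.1). So $S$ reproduces linear functions.

Let $S^{(j)}$ be the marginal local linear smoother in coordinate $j$, and put $S^+:=\sum_jS^{(j)}$. By (2.1), each entry of $(S-S^+)y$ is at most $C|y|/\sqrt n$ in absolute value, for every $y$. Hence $\|S-S^+\|_F\le C$. Moreover,

$$|S^{(j)}_{ii'}|\le C(nh)^{-1}\mathbf 1\{|X_{ij}-X_{i'j}|\le h\}.$$

Thus $S^+$ has bounded absolute row and column sums, and both $|\operatorname{tr}S^+|$ and $\|S^+\|_F^2$ are at most $C/h$. The upper bounds for $S$ follow.

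For the lower bound, take $\lfloor1/(3h)\rfloor$ disjoint intervals of length $3h$ in the first coordinate. Let $v$ be the indicator vector of one of them. Then $(S^{(1)}v)_i=1$ whenever $X_{i1}$ lies in the middle third of the interval, while all entries of $S^{(j)}v$ are $O(h)$ for $j\ne1$. Hence $|S^+v|^2\ge|v|^2/C$. These vectors are orthogonal, so $\|S^+\|_F^2\ge1/(Ch)$.

Finally, Corollary 1 of Hong, Lee and Park (2023) gives $\max_i|(S\mu-\mu)_i|=O_p(h^2)$.

*Smoothing splines.* Almost surely there are no ties in any coordinate. Then $S=(I+n\lambda\Omega)^{-1}$, where $f^\top\Omega f$ is the smallest value of $\sum_j\int(f_j'')^2$ among additive interpolants of $f\in\mathbb R^n$. The null space of $\Omega$ consists of the linear functions. It follows that $0\le S\le I$ and $|S\mu-\mu|^2\le n\lambda\,\mu^\top\Omega\mu=O(n^{1/5})$.

For an integer $q\ge1$, place knots in each coordinate at the multiples of $1/q$ and at every $\lceil n/q\rceil$th order statistic. Each open interval between knots has length at most $1/q$ and contains at most $n/q$ design values. Linear interpolation then gives a space $E$ of dimension at most $d(2q+1)$ with

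$$\operatorname{dist}(f,E)^2\le dnq^{-4}f^\top\Omega f.$$

So at most $d(2q+1)$ eigenvalues of $S$ exceed $d/(\lambda q^4)$. Summing the eigenvalues gives $\|S\|_F^2\le\operatorname{tr}S\le C\lambda^{-1/4}$.

Conversely, take of the order of $\lambda^{-1/4}$ disjoint smooth bumps of width $\lambda^{1/4}$ in the first coordinate. With probability tending to one, each corresponding vector $v$ satisfies $n\lambda\,v^\top\Omega v\le C|v|^2$. By Jensen's inequality, $v^\top Sv\ge|v|^2/(1+C)$. These vectors are orthogonal, which gives the lower bound on $\|S\|_F^2$. ∎

### C.2. Proof of Proposition 2

Put $\gamma(y):=T(y)-Sy$. Then

$$|T(Y)-\mu|^2-|SY-\mu|^2=|Y-T(Y)|^2-|Y-SY|^2+2\varepsilon^\top\gamma(Y).$$

Condition on $|\varepsilon|=x>0$, as in Brandwein and Strawderman (1991). By the divergence theorem, the conditional mean of $\varepsilon^\top\gamma(Y)$ equals $x^2/n$ times the average of $\operatorname{div}\gamma$ over the ball of radius $x$ about $\mu$. This is nonpositive.

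By continuity, the difference of residual sums of squares is nonpositive everywhere. It is negative off the proper subspace $\ker(I-S)$, and $Y$ lies off that subspace with positive probability. Hence $R(T)<R(S)$.

For the converse, a measurable map is approximately continuous almost everywhere. At such a point $\mu$, we have $T(Y)\to T(\mu)$ in probability as $\sigma\to0$. Fatou's lemma gives

$$|T(\mu)-\mu|^2\le\lim_{\sigma\to0}nR(S)=|S\mu-\mu|^2.\qquad∎$$

## References

Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46** 30–59.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford: Oxford Univ. Press.

Brandwein, A.C. and Strawderman, W.E. (1991). Generalizations of James–Stein estimators under spherical symmetry. *Ann. Statist.* **19** 1639–1650.

Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

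Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

Brown, L.D., Low, M.G. and Zhao, L.H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25** 2607–2625.

Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* **17** 453–555.

Cohen, A. (1966). All admissible linear estimates of the mean vector. *Ann. Math. Statist.* **37** 458–463.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.* **31** 377–403.

Dalalyan, A.S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* **40** 2327–2355.

Even-Dar, E., Kearns, M., Mansour, Y. and Wortman, J. (2008). Regret to the best vs. regret to the average. *Mach. Learn.* **72** 21–37.

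George, E.I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* **14** 188–205.

Giraud, C. (2008). Mixing least-squares estimators when the variance is unknown. *Bernoulli* **14** 1089–1107.

Hong, H., Lee, Y.K. and Park, B.U. (2023). Additive regression with parametric help. *Bernoulli* **29** 3059–3092.

Kim, D. and Choi, C. (2026). Simultaneous inference for additive regression. arXiv:2610.41442.

Lee, Y.K., Mammen, E., Nielsen, J.P. and Park, B.U. (2020). Nonparametric regression with parametric help. *Electron. J. Stat.* **14** 3845–3868.

Leung, G. and Barron, A.R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* **14** 1101–1112.

Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

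Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18** no. 82.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 197–206.

Stein, C.M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

Trippe, B.L., Deshpande, S.K. and Broderick, T. (2022). Confidently comparing estimates with the c-value. arXiv:2102.09705.

Young, E.H., Shah, R.D. and Samworth, R.J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
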